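# The Preference Law Determines the Policy Geometry

Claude

*Autonomous unpublished manuscript*

## Abstract

Offline alignment fits a reward to pairwise comparisons and optimizes it under a divergence penalty. KL, χ² and Rényi penalties have all been advocated, and the choice is usually left to tuning. We show that, in the minimax sense, the choice is fixed by the law that turns reward gaps into preference probabilities. From this law we compute a *resolution function*: the largest reward gap that comparisons leave unresolved at a given density ratio. A penalty whose derivative is a fixed multiple of this function attains the minimax regret up to a constant. This holds for every doubling preference law, every reward range, and every tail profile of the comparator's density ratio. Conversely, any $f$-divergence with the same guarantee must track the resolution function. For laws with a power profile near indifference, we determine the worst-case rate exponent of every Rényi order, and exactly one order is optimal. Under Bradley–Terry preferences it is order two when the reward range is fixed, and order three once the range reaches $1+\log n$. In the latter regime χ²-preference optimization cannot beat $n^{-2/5}$ with any tuning, while squaring the density ratio in its loss gives $n^{-1/2}$.

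## 1 Introduction and Background

Offline RLHF learns a reward from comparisons between responses of a reference policy, and then moves the policy toward high estimated reward (Christiano et al., 2017; Ouyang et al., 2022). The estimate is least reliable on responses that the reference rarely produces, and unrestrained optimization exploits these errors (Gao et al., 2023). A divergence penalty limits the damage. DPO uses KL (Rafailov et al., 2023), χPO adds χ² (Huang et al., 2025a), and Tail-Aware DPO (TDPO; Anonymous, 2027) allows any Rényi order $\alpha>1$.

The TDPO paper asks which geometry deserves trust. It analyzes each order against its own regularized optimum, and its Appendix K takes the view that the preference law does not single out an order. We compare all geometries by the true reward that they achieve, and ask:

> given how annotators compare responses, which divergence is optimal, and is it the only one?

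The prompt set $\mathcal X$ and response set $\mathcal Y$ are finite, and no bound depends on their sizes. Prompts have law $\rho_X$, and the reference policy is $\pi_0$. Policies satisfy $\pi\ll\pi_0$. We write

$$\nu_\pi(x,y)=\frac{\pi(y\mid x)}{\pi_0(y\mid x)},\qquad \bar\nu_\pi=\max\{1,\nu_\pi\},\qquad \mathcal C_\alpha(\pi)=\mathbb E_{\pi_0}\nu_\pi^\alpha=\mathbb E_\pi\nu_\pi^{\alpha-1},$$

with the prompt drawn from $\rho_X$. The Rényi divergence of order $\alpha$ is $(\alpha-1)^{-1}\log\mathcal C_\alpha$.

**Definition 1.1 (Link).** A *link* is a nondecreasing function $\phi:(0,\infty)\to(-\infty,\infty]$ that is finite on $(0,1]$. Put $f(z)=\int_1^z\phi$. Given a reward $r$, let $\pi_{\phi,r}$ be any policy that maximizes, at every prompt,

$$\mathbb E_{y\sim\pi(\cdot\mid x)}\,r(x,y)-\mathbb E_{y\sim\pi_0(\cdot\mid x)}\,f(\nu_\pi(x,y)).\tag{1}$$

A link specifies an $f$-divergence together with its weight. DPO has $\phi(z)=\beta\log z$, χPO has $\beta(z+\log z)$, and TDPO has $\beta z^{\alpha-1}$.

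To see why the preference law matters, take $\pi_0=(0.98,0.01,0.01)$, and suppose that the Bradley–Terry rewards are either $(0,10,11)$ or $(0,11,10)$. Each rare response almost always beats the common one, so those comparisons say little. Comparisons between the two rare responses are about 200 times less frequent, yet they supply over 99% of the squared Hellinger distance between the hypotheses. Information about a response of mass $1/z$ therefore arrives at rate $1/z^2$. A χ² penalty is calibrated to rate $1/z$.

**Contributions.** First, we derive a link from the preference law and bound its regret against all comparators simultaneously (Theorem 4.3). Second, we prove a matching lower bound for arbitrary algorithms, which gives a formula for the minimax regret under every coverage profile (Theorem 4.4). Third, we prove a converse for all $f$-divergences, which bounds the link of a successful method from both sides (Theorem 4.5). Fourth, we compute the rate exponent of every Rényi order (Theorem 5.1). For Bradley–Terry preferences this yields a one-term change to χPO that is polynomially faster when comparisons saturate (Corollary 5.2).

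## 2 Related Work and Notation

**Offline preference learning.** Pessimistic methods obtain guarantees under single-policy coverage (Zhu et al., 2023; Zhan et al., 2024). Huang et al. (2025a) showed that a divergence penalty can replace explicit pessimism. For reward range $R$, logit bound $V$ and policy class $\mathcal H$, their regret bound has order $Ve^{2R}\sqrt{\mathcal C_2(\pi)\log(|\mathcal H|/\delta)/n}$. That is the closest earlier result, and we borrow its device of adding $\log z$ to a link to obtain a direct loss. These analyses use the preference law only through its smallest slope, so the law affects their constants but not their geometry. Kim et al. (2026) give a coverage-dependent lower bound for offline Bradley–Terry learning.

**Policy regularization beyond KL.** Wang et al. (2024) extended DPO to $f$-divergences. Zhao et al. (2026) and Anonymous (2027) obtain rates for learning the optimum of a given regularized objective. H. Zhang et al. (2026) motivate Rényi penalties by heavy-tailed rewards. At inference time, Huang et al. (2025b) use χ² regularization under a squared-error guarantee, and Hsu et al. (2026) choose an order between one and two from the tail of the proxy reward. We optimize over all links, with the reward error generated by the comparisons themselves.

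**Saturation.** The loss of information on the flat part of a sigmoid is well known in logistic bandits (Faury et al., 2020). Online methods avoid it by choosing well-matched opponents (Chen et al., 2025; C. Zhang et al., 2026). An offline learner cannot choose its opponents, and we determine how the regularizer must compensate.

**Tools.** The arcsine transform, the Hellinger analysis of maximum likelihood (van de Geer, 2000) and Assouad's method (Tsybakov, 2009) are classical. Trading a loss against Hellinger information goes back to the modulus of Donoho and Liu (1991), and its Lagrangian form appears in Foster et al. (2021).

**Notation.** We write $\wedge$ and $\vee$ for minimum and maximum, $u_+=u\vee0$, and $u_-=(-u)\vee0$. Reward differences are $\Delta_r(x,y,y')=r(x,y)-r(x,y')$.

## 3 From the Preference Law to a Regularizer

A *preference law* is a continuous, nondecreasing, nonconstant function $F:\mathbb R\to[0,1]$ with $F(-t)=1-F(t)$. We observe $n$ independent samples $(X,Y,Y',L)$. The triple $(X,Y,Y')$ has law $\mathcal M_0=\rho_X\otimes\pi_0\otimes\pi_0$, and the binary label satisfies

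$$\mathbb P(L=1\mid X,Y,Y')=F(\Delta_{r_\star}(X,Y,Y')).$$

Rewards take values in $[0,R]$. Let $J_r(\pi)=\mathbb E_\pi r$ and $J=J_{r_\star}$. The *regret* of $\hat\pi$ against a comparator $\pi$ is $J(\pi)-J(\hat\pi)$. It contains no regularization term.

### 3.1 The resolution function

Put $G=\arcsin(2F-1)$. Differences of $G$ measure Hellinger distances between labels (Lemma A.1). For $t\in[0,R]$ and $z>0$, define

$$\underline G(t)=\min_{-R\le s\le R-t}\{G(s+t)-G(s)\},\qquad I(z,t)=\frac{\underline G(t)^2}{z}+\frac{G(t)^2}{z^2}.\tag{2}$$

The function $\underline G$ is continuous and nondecreasing, and $\underline G\le G$.

The quantity $I(z,t)$ is the information in one sample about a gap $t$ between two responses of mass $1/z$. Its first term comes from comparisons with a common response, placed as unhelpfully as possible. Its second term comes from comparisons between the two rare responses.

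**Definition 3.1 (Resolution function).** For $\eta>0$, let

$$\tau_\eta(z)=\max\{t\in[0,R]:\ \eta\,I(z,t)\le t\}.\tag{3}$$

The *resolution link* is $4\tau_\eta$.

The function $\tau_\eta$ is nondecreasing in $z$. Apart from the scalar $\eta$, it depends only on $F$ and $R$.

### 3.2 The regularized policy and its direct loss

We use only the following property of (1).

**Lemma 3.2 (Exchange inequality).** *Fix a prompt, and let $v$ be the density ratio of $\pi_{\phi,r}$. If $u>v(y)$ and $0<u'<v(y')$, then*

$$r(y)-r(y')\le\phi(u)-\phi(u').$$

**Algorithm 1 (Alignment with link $\phi$).**

1. **Input:** $\pi_0$, the data, the law $F$, a reward class $\mathcal R$, and a link $\phi$.
2. Compute a maximum-likelihood estimate $\hat r\in\mathcal R$.
3. Return $\hat\pi=\pi_{\phi,\hat r}$.

Suppose that $\phi$ is finite, continuous and strictly increasing, with $\phi(0+)=-\infty$. Lemma 3.2 then gives $v>0$ and $r(y)-r(y')=\phi(v(y))-\phi(v(y'))$. In this case Algorithm 1 is direct preference optimization over the class $\{\pi_{\phi,r}:r\in\mathcal R\}$, with logit $\phi(\nu_\pi(y))-\phi(\nu_\pi(y'))$. For a pure power link it returns the thresholded power law of Anonymous (2027), and we do not require the threshold to be inactive.

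## 4 Theory: An Upper Bound, a Lower Bound and a Converse

### 4.1 The minimax regret

**Assumption 4.1 (Realizability).** The class $\mathcal R$ is finite, its members take values in $[0,R]$, and $r_\star\in\mathcal R$.

**Assumption 4.2 (Doubling).** For some $\Lambda\ge2$, we have $G(2t)\le\Lambda G(t)$ for all $t>0$. Put $\lambda=3\Lambda^3$.

Every law that is concave on $[0,\infty)$ is doubling with $\Lambda=4$, because $u\le\arcsin u\le2u$ on $[0,1]$. This includes the Bradley–Terry and Thurstone laws, with or without random label flips. No lower bound on the slope of $F$ is assumed. Both assumptions are in force below.

**Theorem 4.3 (Regret of the resolution link).** *Run Algorithm 1 with $\phi=4\tau_\eta$. With probability at least $1-\delta$, simultaneously for all $\pi$,*

$$J(\pi)-J(\hat\pi)\le32\,\mathbb E_\pi\,\tau_\eta(\lambda\bar\nu_\pi)+3840\,\eta\,\frac{\log(|\mathcal R|/\delta)}{n}.\tag{4}$$

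A *coverage profile* is a finitely supported random variable $Z\ge2$. Let $\Pi(Z)$ consist of the policies with $\mathbb P_\pi(\nu_\pi>u)\le\mathbb P(Z>u)$ for all $u$. For an integer $d\ge1$, define

$$\mathfrak M_n(Z,d)=\sup_{\rho_X,\,\pi_0,\,|\mathcal R|\le2^d}\ \inf_{\hat\pi}\ \max_{r\in\mathcal R}\ \sup_{\pi\in\Pi(Z)}\ \mathbb E_r\big[J_r(\pi)-J_r(\hat\pi)\big].$$

The outer supremum also ranges over finite prompt and response sets. The infimum is over all randomized policy-valued estimators.

**Theorem 4.4 (Minimax formula).** *For every $R$, $n$, $d$ and $Z$, put*

$$S=\inf_{\eta>0}\Big\{\mathbb E\,\tau_\eta(Z)+\frac{\eta d}{n}\Big\}.\tag{5}$$

*Then*

$$\frac{S}{128}\le\mathfrak M_n(Z,d)\le6\cdot10^4\,\Lambda^6\,S.$$

*Algorithm 1 with a resolution link attains the upper bound. The lower bound does not need Assumption 4.2.*

The preference law and reward range thus fix a one-parameter family of regularizers. Coverage, sample size and class size only select the parameter.

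### 4.2 Every successful link tracks the resolution function

Say that $\phi$ *achieves* $m$ against a family of comparators if the following holds on every instance with $|\mathcal R|\le2$. Some randomized rule for selecting $\hat r\in\mathcal R$ gives $\pi_{\phi,\hat r}$ expected regret at most $m$, for each true reward and each comparator in the family. The rule is arbitrary, so the results below also cover clipped and non-logistic losses.

A *$(z,p)$-spike* is a policy that plays one response of reference mass $1/z$ on prompts of total probability $p$, and equals $\pi_0$ elsewhere.

**Theorem 4.5 (Converse for all $f$-divergences).** *Let $z\ge2$, $p\in(0,1]$ and $m>0$. Suppose that $t:=5m/p\le R/17$, and let $W\ge1\vee4npI(z,17t)$. If $\phi$ achieves $m$ against $(z,p)$-spikes, then*

$$\phi(z/2)-\phi(1/2)\ \le\ t\ \le\ \phi(Wz)-\phi(1/2).\tag{6}$$

A link that violates the left inequality forgoes a known gain. A link that violates the right inequality can be hacked.

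**Corollary 4.6 (Rigidity).** *Let $\omega=\eta/n\ge\tau_\eta(1)$, and consider the comparators with $\mathbb E_\pi\tau_\eta(\bar\nu_\pi)\le2\omega$. A resolution link achieves $6\cdot10^4\Lambda^6\omega$ against them. If any link $\phi$ achieves $K\omega$, where $K\ge1$, then*

$$\phi(z/2)-\phi(1/2)\ \le\ 5K\tau_\eta(z)\ \le\ \phi(W_zz)-\phi(1/2),\qquad W_z=\frac{4I(z,85K\tau_\eta(z))}{I(z,\tau_\eta(z))},$$

*for every $z\ge2$ with $\omega\le\tau_\eta(z)\le R/(85K)$.*

Wherever $I(z,\cdot)$ is doubling, $W_z$ is polynomial in $K$. There the optimal link is unique up to an additive constant and constant factors in its argument and value. For Bradley–Terry preferences with any $R\ge1$, we have $W_z=O(K^2)$ whenever $85K\tau_\eta(z)\le1$.

## 5 Rényi Geometry

### 5.1 Exactly one order is optimal

Let $R\ge1$. Suppose that, for some $\kappa>1/2$ and $c_1,c_2>0$,

$$c_1(t\wedge1)^\kappa\le G(t)\le c_2(t\wedge1)^\kappa\qquad(t>0).\tag{7}$$

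Equivalently, $F(t)-\tfrac12\asymp t^\kappa$ near zero. Condition (7) implies doubling. We consider two regimes, indexed by the number $k$ of rare responses that an informative comparison needs.

- **Unsaturated ($k=1$):** $\underline G(t)\ge c_3t^\kappa$ on $[0,1]$, for some $c_3>0$.
- **Saturated ($k=2$):** $\underline G(1)^2\le1/n$.

Define

$$\alpha_\star=1+\frac{k}{2\kappa-1},\qquad \gamma(\alpha)=\left(2\kappa+\Big|\frac1{\alpha-1}-\frac1{\alpha_\star-1}\Big|\right)^{-1},\tag{8}$$

and let $\mathcal B_\alpha=\{\pi:\mathcal C_\alpha(\pi)\le2^\alpha\}$.

**Theorem 5.1 (The rate of every Rényi order).** *Fix $\alpha>1$ and $1\le d\le n$. Let $\phi(z)$ be $\beta z^{\alpha-1}$ or $\beta(z^{\alpha-1}+\log z)$. In either regime the following hold, with constants $c,C>0$ depending only on $\alpha$, $\kappa$ and the $c_i$.*

*(a) If $\alpha\le\alpha_\star$, the minimax regret against $\mathcal B_\alpha$, over classes of size at most $2^d$, is at least $c\,(d/n)^{(\alpha-1)/(\alpha-1+k)}$. At $\alpha=\alpha_\star$ this exponent is $1/(2\kappa)$.*

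*(b) There is a $\beta$ for which Algorithm 1 has expected regret at most $CR^C(d/n)^{\gamma(\alpha)}$ against $\mathcal B_{\alpha_\star}$, on every instance with $|\mathcal R|\le2^d$.*

*(c) There is one instance with $|\mathcal R|=2$ on which, for every $\beta>0$ and every selection rule, the worst-case expected regret of $\pi_{\phi,\hat r}$ against $\mathcal B_{\alpha_\star}$ is at least $c\,n^{-\gamma(\alpha)}$.*

Up to factors polynomial in $R$, parts (a) and (b) show that $\alpha_\star$ is the lowest moment of coverage under which any algorithm can attain $n^{-1/(2\kappa)}$. Part (c) shows that $\alpha_\star$ is also the only regularization order that attains this rate there. Tuning $\beta$ with knowledge of the instance does not repair a wrong order.

Every order is optimal for some law. Take $R=2$ and $F(t)=\frac12+\frac14\operatorname{sgn}(t)(|t|\wedge1)^\kappa$, which is saturated for all $n$. Then $\alpha_\star=(2\kappa+1)/(2\kappa-1)$ ranges over $(1,\infty)$. Annotators who barely notice small gaps call for an order near KL, and sharp annotators call for a high order.

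### 5.2 Bradley–Terry preferences: from order two to order three

The logistic law (Bradley and Terry, 1952) has $\kappa=1$. It is unsaturated for fixed $R$, with $c_3=e^{-R/2}/2$, and saturated for $R\ge1+\log n$.

**Table 1: Worst-case Bradley–Terry regret with the best tuning.** Factors depending on $R$ are suppressed. They are polynomial in the last column.

| Geometry | $R$ fixed, $\mathcal C_2\le4$ | $R\ge1+\log n$, $\mathcal C_3\le8$ |
|---|---|---|
| KL (DPO) | $\Omega(1/\log n)$ | $\Omega(1/\log n)$ |
| $\alpha=3/2$ | $n^{-1/3}$ | $n^{-2/7}$ |
| $\alpha=2$ (χPO) | $n^{-1/2}$ | $n^{-2/5}$ |
| $\alpha=3$ | $n^{-2/5}$ | $n^{-1/2}$ |
| $\alpha=4$ | $n^{-3/8}$ | $n^{-6/13}$ |
| Resolution link (minimax) | $n^{-1/2}$ | $n^{-1/2}$ |

The failure of KL and the fixed-$R$ upper bound for χPO are due to Huang et al. (2025a).

The resolution function joins the two columns. For $R\ge1$,

$$\tau_\eta(z)\asymp\frac{z\,(z\wedge e^R)}{\eta},\tag{9}$$

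as long as the right side is below a small constant times $1/R$. The optimal penalty is therefore cubic at density ratios below $e^R$ and quadratic above them.

**Corollary 5.2 (Bradley–Terry guarantees).** *Let $F$ be logistic, $R\ge1$, and $\varepsilon^2=\log(|\mathcal R|/\delta)/n$. Implicit constants are universal.*

*(a) For any comparator $\pi$, the resolution link with $\eta$ tuned to its coverage satisfies, with probability at least $1-\delta$,*

$$J(\pi)-J(\hat\pi)\lesssim\varepsilon\sqrt{e^R\,\mathcal C_2(\pi)\ \wedge\ R^2\,\mathcal C_3(\pi)}.$$

*(b) The direct loss with link $\beta(z^2+\log z)$ satisfies, with probability at least $1-\delta$ and for all $\pi$,*

$$J(\pi)-J(\hat\pi)\lesssim R^2\beta\,\mathcal C_3(\pi)+R\,\varepsilon^2/\beta.$$

*(c) If $R\ge1+\log n$ and $8\le C\le n/d$, the minimax regret against $\{\mathcal C_3\le C\}$, over classes of size at most $2^d$, has order $R\sqrt{Cd/n}$.*

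## 6 Discussion

The results give a rule for choosing a regularizer. A policy should raise a response to density ratio $z$ only when its estimated advantage is of the order that comparisons can resolve at that rarity. The rule is minimax optimal with plain maximum likelihood and no confidence sets. The Rényi order is one plus the growth exponent of the resolution function.

The optimality is worst-case, and another link may do better on a particular structured reward class. We assume realizability, a known law and range, and independent responses from $\pi_0$. As with χPO, one scalar must be tuned to the comparator's coverage. The converse concerns penalties of the form (1), with the same link at every prompt. The constants are not optimized, and we report no experiments.

## A Proofs

### A.1 Preliminaries

*Proof of Lemma 3.2.* A maximizer of (1) exists by compactness and upper semicontinuity. Its value is finite, so $\phi(u')<\infty$. The claim is trivial if $y=y'$ or $\phi(u)=\infty$. Otherwise move a small mass $h$ from $y'$ to $y$. The two ratios remain above $u'$ and below $u$, respectively. The objective therefore changes by at least $h[r(y)-r(y')-\phi(u)+\phi(u')]$, and optimality makes this nonpositive. □

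Define

$$\mathcal E(r,r')=\mathbb E_{\mathcal M_0}\big(G(\Delta_r)-G(\Delta_{r'})\big)^2.$$

**Lemma A.1 (Standard Hellinger bounds).**

*(i) If $\mathcal E(r,r')\le1/n$, the two laws of the data are within total variation $1/2$.*

*(ii) With probability at least $1-\delta$, we have $\mathcal E(r_\star,\hat r)\le10\log(|\mathcal R|/\delta)/n$. If $|\mathcal R|\le2^d$, then $\mathbb E\,\mathcal E(r_\star,\hat r)\le17d/n$.*

*Proof.* The Hellinger affinity of $\mathrm{Ber}(\sin^2a)$ and $\mathrm{Ber}(\sin^2b)$ is $\cos(a-b)$ for angles in the first quadrant. Labels with gaps $s$ and $t$ therefore have affinity $\cos(u/2)$, where $u=G(s)-G(t)$. On the range of $u$ we have $u^2/10\le1-\cos(u/2)\le u^2/8$. Hence the one-sample affinity is $1-H^2$, with $\mathcal E/10\le H^2\le\mathcal E/8$.

For (i), the total variation is at most $\sqrt{1-(1-H^2)^{2n}}\le\sqrt{2nH^2}\le1/2$.

For (ii), apply Markov's inequality to the square root of the likelihood ratio. A fixed $r$ is at least as likely as $r_\star$ with probability at most $e^{-nH^2}$. A union bound gives the first claim. Integrating the tail bounds the expectation by $10(1+d\log2)/n\le17d/n$. □

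Two facts follow from (2) and (3). Since $I(\lambda z,t)\ge I(z,t)/\lambda^2$,

$$\tau_{\lambda^2\eta}(\lambda z)\le\tau_\eta(z).\tag{10}$$

Also, $t\le\tau_\eta(z)+\eta I(z,t)$ for all $t\in[0,R]$. So for any function $t(\cdot)$ with values in $[0,R]$,

$$\mathbb E\,I(Z,t(Z))\le d/n\quad\Longrightarrow\quad S\ge\mathbb E\,t(Z).\tag{11}$$

In particular $S>0$, by continuity of $I$.

For $t\in[0,R]$, let $s(t)$ attain the minimum in (2). Because $G$ is odd, $-s(t)-t$ also attains it, so we may assume that

$$s(t)+t/2\ge0.\tag{12}$$

The numbers $0$, $s(t)$ and $s(t)+t$ lie in an interval of length $R$. In the constructions below, rewards are shifted at each prompt so that they lie in $[0,R]$. This changes neither the data nor the regret. Unused prompt probability goes to a prompt with a single response.

### A.2 Proof of Theorem 4.3

We prove a deterministic bound that also applies to other links.

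**Proposition A.2.** *Let $W\ge1$ and $\tau=\tau_\eta$. Suppose that, for all $z\ge1$:*

- *(A1) $\eta\,G(\phi(z)/4)^2\le z^2\phi(z)/4$ whenever $0<\phi(z)\le R$;*
- *(A2) $\phi(Wz)\ge4\tau(z)$.*

*Put*

$$b_\phi=\sup\{ut:\ u>0,\ t\in[0,R],\ G(t)\le\Lambda^2G(\phi(u/2)_-)\}.$$

*Then for every $\hat r$ with values in $[0,R]$ and every $\pi$,*

$$J(\pi)-J(\pi_{\phi,\hat r})\le2\,\mathbb E_\pi\Big[R\wedge4\big(\phi(2\bar\nu_\pi)\vee\tau(\lambda\bar\nu_\pi)\big)\Big]+384\,W\eta\,\mathcal E(r_\star,\hat r)+2b_\phi.\tag{13}$$

*Proof.* Fix a prompt and suppress it. Write $\hat\pi=\pi_{\phi,\hat r}$, with density ratio $v$.

**Step 1: Couple the two policies.** Let $A=\{y:v(y)<2\nu_\pi(y)\}$. Off $A$ we have $\pi\le\hat\pi/2$, so $\pi(A)\ge1/2$. The measures $\mu=\pi\mathbf 1_A$ and $\mu'=\hat\pi-\pi\mathbf 1_{A^c}$ are nonnegative. Both have mass $\pi(A)$, and $\mu'\le\hat\pi$. Since $\pi-\hat\pi=\mu-\mu'$,

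$$\mathbb E_\pi r_\star-\mathbb E_{\hat\pi}r_\star=\frac1{\pi(A)}\sum_{y,y'}\mu(y)\mu'(y')\Delta_{r_\star}(y,y')\le2\,\mathbb E_{\pi\otimes\hat\pi}\big[\mathbf 1_A(y)\,\Delta_{r_\star}(y,y')_+\big].\tag{14}$$

**Step 2: Distribute the estimation error over pairs.** Put

$$e(y,y')=|G(\Delta_{r_\star}(y,y'))-G(\Delta_{\hat r}(y,y'))|,\qquad \bar e(y)^2=\mathbb E_{w\sim\pi_0}e(y,w)^2.$$

For a pair with $z=\nu_\pi(y)>0$ and $z'=v(y')>0$, define

$$B=\frac{\bar e(y)^2}{z}+\frac{\bar e(y')^2}{z'}+\frac{e(y,y')^2}{zz'}.$$

A change of measure in each term gives

$$\mathbb E_{\rho_X\otimes\pi\otimes\hat\pi}B\le3\,\mathcal E(r_\star,\hat r),\qquad \mathbb E_{\hat\pi}[1/z']\le1.\tag{15}$$

**Step 3: Bound each gap.** Fix such a pair with $y\in A$. Let $t=\Delta_{r_\star}(y,y')$, $\hat t=\Delta_{\hat r}(y,y')$ and $\bar z=1\vee z$. Suppose that

$$t>4\phi(2\bar z),\qquad t>4\tau(\lambda\bar z),\qquad t>b_\phi/z'.\tag{16}$$

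We claim that $t\le64W\eta B$.

Put $P=\phi(2\bar z)_+$ and $N=\phi(z'/2)_-$. Then $P<t/4$. The last condition in (16) gives $G(t)>\Lambda^2G(N)$. By doubling, $4N<t$ and $G(2N)\le G(t)/2$. Since $v(y)<2\bar z$, Lemma 3.2 gives

$$\hat t\le\phi(2\bar z)-\phi(z'/2)\le P+N\le t/2.\tag{17}$$

For each $w$, the errors $(\Delta_{r_\star}-\Delta_{\hat r})(y,w)$ and $(\Delta_{r_\star}-\Delta_{\hat r})(y',w)$ differ by $t-\hat t$. One of them therefore has absolute value at least $(t-\hat t)/2$. All reward differences lie in $[-R,R]$, so $e(y,w)^2+e(y',w)^2\ge\underline G((t-\hat t)/2)^2$.

Set $M=\lambda\bar z\vee z'/(2W)$, so that $z\le M$ and $z'\le2WM$. Averaging over $w$ gives

$$2WB\ge\frac{\underline G((t-\hat t)/2)^2}{M}+\frac{(G(t)-G(\hat t))^2}{M^2}.\tag{18}$$

*Case 1: $t\le4\tau(M)$.* By (16), $M\ne\lambda\bar z$. Thus $M=z'/(2W)\ge1$, and (A2) gives $\phi(z'/2)\ge4\tau(M)$. By (17),

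$$-\hat t\ge4\tau(M)-t/4\ge3\tau(M).$$

Hence $s:=-\hat t/2$ lies in $(\tau(M),R]$. We have $(t-\hat t)/2\ge s$ and $G(t)-G(\hat t)\ge G(s)$. By (18) and (3),

$$2W\eta B\ge\eta I(M,s)>s>t/4.$$

*Case 2: $t>4\tau(M)$.* By (3), $\eta I(M,t/4)>t/4$. If $\eta\,\underline G(t/4)^2/M\ge t/8$, then (17) and (18) give $2W\eta B\ge t/8$.

Otherwise the second term of $I$ gives $\eta G(t)^2>M^2t/8$. Three doublings and (A1) at $2\bar z$ yield

$$\eta G(2P)^2\le\Lambda^6\eta G(P/4)^2\le\Lambda^6\bar z^2P\le\frac{M^2t}{36}\le\frac{\eta G(t)^2}{4}.$$

This chain also holds when $P=0$. Since $\hat t\le2P\vee2N$, we obtain $G(\hat t)\le G(t)/2$. By (18),

$$2W\eta B\ge\frac{\eta G(t)^2}{4M^2}>\frac t{32}.$$

This proves the claim.

**Step 4: Sum the bounds.** Either one condition in (16) fails, or the claim applies. Since $t\le R$, in all cases

$$t_+\le\Big[R\wedge4\big(\phi(2\bar z)\vee\tau(\lambda\bar z)\big)\Big]+64W\eta B+b_\phi/z'.$$

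Insert this into (14), average over prompts, and apply (15). □

*Proof of Theorem 4.3.* For $\phi=4\tau_\eta$, condition (A1) follows from $\eta I(z,\tau_\eta(z))\le\tau_\eta(z)$, and (A2) holds with $W=1$. A nonconstant doubling law has $G>0$ on $(0,\infty)$. Since $\phi\ge0$, this gives $b_\phi=0$. As $\lambda\ge2$, (13) implies

$$J(\pi)-J(\hat\pi)\le32\,\mathbb E_\pi\tau_\eta(\lambda\bar\nu_\pi)+384\,\eta\,\mathcal E(r_\star,\hat r).\tag{19}$$

Apply Lemma A.1(ii). □

### A.3 Proof of Theorem 4.4

**Upper bound.** Use the link $4\tau_{\lambda^2\eta}$. By (19), (10) and Lemma A.1(ii),

$$\mathbb E[J(\pi)-J(\hat\pi)]\le32\,\mathbb E_\pi\tau_\eta(\bar\nu_\pi)+58752\,\Lambda^6\,\eta d/n.\tag{20}$$

For $\pi\in\Pi(Z)$, monotonicity gives $\mathbb E_\pi\tau_\eta(\bar\nu_\pi)\le\mathbb E\tau_\eta(Z)$. Choose $\eta$ nearly optimal in (5).

**Lower bound.** Take $\eta=nS/(2d)$. By (5), $T:=\mathbb E\tau_\eta(Z)\ge S/2$. Put $p=S/(16T)\le1/8$.

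For $j\le d$ and $z$ in the support of $Z$, create a prompt $(j,z)$ of probability $p\,\mathbb P(Z=z)/d$. It has responses $y_+$ and $y_-$ of reference mass $1/z$ each, and $y_0$ with the remaining mass. Write $t_z=\tau_\eta(z)$. For $\theta\in\{+,-\}^d$, define at this prompt

$$r_\theta(y_0)=0,\qquad r_\theta(y_{-\theta_j})=s(t_z),\qquad r_\theta(y_{\theta_j})=s(t_z)+t_z.$$

The comparator plays $y_{\theta_j}$ and belongs to $\Pi(Z)$. By (12), each other response loses at least $t_z/2$ against it.

Let $\theta$ and $\theta'$ differ only in coordinate $j$. At prompt $(j,z)$, pairs containing $y_0$ and one rare response have probability at most $4/z$, and their $G$-values differ by $\underline G(t_z)$. Pairs of distinct rare responses have probability $2/z^2$, and their $G$-values differ by $2G(t_z)$. Hence

$$\mathcal E(r_\theta,r_{\theta'})\le\frac{8p}{d}\,\mathbb E\,I(Z,t_Z)\le\frac{8pT}{d\eta}=\frac1n.$$

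By Lemma A.1(i), every estimator satisfies

$$\mathbb E_\theta\,\hat\pi(y_{\theta_j}\mid j,z)+\mathbb E_{\theta'}\,\hat\pi(y_{-\theta_j}\mid j,z)\le3/2.$$

For uniform $\theta$, the estimator therefore misses $y_{\theta_j}$ with probability at least $1/4$ at every such prompt. Its average regret is at least $pT/8=S/128$. □

### A.4 Proofs of Theorem 4.5 and Corollary 4.6

**The left inequality.** Use one prompt of probability $p$ and a known reward. Response $y_c$ has mass $1/z$ and reward $t$. Response $y_0$ has mass $1-1/z\ge1/2$ and reward $0$. The comparator plays $y_c$.

Regret at most $m=pt/5$ requires a maximizer with $\hat\pi(y_c)\ge4/5$. Its ratios satisfy $v(y_c)>z/2$ and $v(y_0)<1/2$. Lemma 3.2, applied to $(y_0,y_c)$, gives $-t\le\phi(1/2)-\phi(z/2)$.

**The right inequality.** Use two prompts $x_+$ and $x_-$, each of probability $p/2$. At both, $y_c$ has mass $1/z$, a response $y_h$ has mass $1/(2Wz)$, and $y_0$ has the rest. With $s=s(17t)$ and $\theta\in\{+,-\}$, set

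$$r_\theta(y_0)=0,\qquad r_\theta(y_c)=s+16t,\qquad r_\theta(x_\theta,y_h)=s+17t,\qquad r_\theta(x_{-\theta},y_h)=s.$$

The comparator plays $y_c$, whose reward is nonnegative by (12). Only pairs containing $y_h$ distinguish the two rewards, so

$$\mathcal E(r_+,r_-)\le p\left[\frac{\underline G(17t)^2}{Wz}+\frac{(G(t)+G(16t))^2}{Wz^2}\right]\le\frac{4p}{W}\,I(z,17t)\le\frac1n.$$

For uniform $\theta$, every selection rule therefore errs with probability in $[1/4,3/4]$.

Suppose that $\phi(Wz)-\phi(1/2)<t$. At the prompt where $\hat r$ ranks $y_h$ first, we claim that $\hat\pi(y_h)\ge1/2$. Otherwise $v(y_h)<Wz$, and some other response $y'$ has $v(y')>1/2$. Lemma 3.2 would then give

$$t\le\hat r(y_h)-\hat r(y')\le\phi(Wz)-\phi(1/2),$$

a contradiction.

Consequently $\mathbb E\,\hat\pi(y_h\mid x_{-\theta})\ge1/8$. Each unit of this mass loses $16t$, while the gain at $x_\theta$ is at most $t$. The average regret is at least $(p/2)(2t-t)=5m/2>m$, contrary to the hypothesis. □

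*Proof of Corollary 4.6.* The first statement follows from (20) with $d=1$. For the second, take $p=\omega/\tau_\eta(z)$. A $(z,p)$-spike has $\mathbb E_\pi\tau_\eta(\bar\nu_\pi)\le\omega+\tau_\eta(1)\le2\omega$.

Apply Theorem 4.5 with $m=K\omega$, so that $t=5K\tau_\eta(z)$. The choice $W=W_z$ is allowed, because $W_z\ge4$ and $np=\eta/\tau_\eta(z)\le1/I(z,\tau_\eta(z))$. □

### A.5 Proof of Theorem 5.1

Put $q=\alpha-1$, $a=\alpha_\star-1$ and $D=|1/q-1/a|$. Then $a(2\kappa-1)=k$ and $1/\gamma=2\kappa+D$, where $\gamma=\gamma(\alpha)$. Constants may change from line to line. By (7), the definitions of the regimes, and $t\wedge1\ge t/R$,

$$I(z,t)\ge c\,(t/R)^{2\kappa}z^{-k}\qquad(z\ge1,\ t\le R),\tag{21}$$

$$I(z,t)\le C\,t^{2\kappa}z^{-k}+\frac1{2n}\qquad(z\ge2,\ t\le1).\tag{22}$$

**Part (a).** Take $z=3\vee(2Cn/d)^{1/(q+k)}$, with $C$ from (22). Let $Z=z$ with probability $p=z^{-q}$, and $Z=2$ otherwise. Then $\mathbb EZ^q\le1+2^q\le2^\alpha$, so $\Pi(Z)\subseteq\mathcal B_\alpha$.

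By (22), $pI(z,1)\le d/n$. Applying (11) with $t(z)=1$ and $t(2)=0$ gives $S\ge p\ge c(d/n)^{q/(q+k)}$. Theorem 4.4 completes the proof.

**Part (b).** Set

$$m=(d/n)^\gamma,\qquad z_m=m^{-1/a},\qquad \beta=m\,(1\wedge z_m^{a-q}),\qquad \eta=c_0m^{1-2\kappa},$$

where $c_0$ is a small constant. Note that $z_m^{-|a-q|}=m^{qD}$. Considering $z\le z_m$ and $z>z_m$ separately shows that, for $z\ge1$,

$$\beta z^q\wedge1\le mz^a,\qquad \beta z^q\ge m^{qD}(mz^a\wedge1).\tag{23}$$

Both links satisfy $\beta z^q\le\phi(z)\le(1+1/q)\beta z^q$ for $z\ge1$.

*Condition (A1).* By (7), $G(s)^2/s\le c_2^2(s\wedge1)^{2\kappa-1}$. At $s=\phi(z)/4$, (23) gives $\eta G(s)^2/s\le Cc_0z^k$. This is at most $z^2$ for small $c_0$.

*Condition (A2).* By (21) and $\tau_\eta\le R$,

$$\tau_\eta(z)\le Q\,(mz^a\wedge1),\qquad Q=CR^{2\kappa/(2\kappa-1)}\ge R.$$

By (23), condition (A2) holds with $W=(4Q)^{1/q}m^{-D}$.

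*The term $b_\phi$.* It vanishes for the pure link. For the mixed link, $N=\phi(u/2)_-\le\beta(\log(2/u))_+$. By (7), the inequality $G(t)\le\Lambda^2G(N)$ implies $t\le CRN$. Hence $b_\phi\le CR\beta\le CRm$.

Now apply (13). Its first term is at most $CQm\,\mathbb E_\pi\bar\nu_\pi^a\le CQm$ on $\mathcal B_{\alpha_\star}$. Its second term has expectation at most

$$CW\eta d/n\le CQ^{1/q}m^{1-2\kappa-D}\,d/n=CQ^{1/q}m.$$

**Part (c).** If $D=0$, use the instance from part (a) with $d=1$. Assume now that $D>0$. Let $m=\epsilon n^{-\gamma}$, where $\epsilon$ is a small constant. Consider the two scales

$$z_1=2,\qquad z_2=(85m)^{-1/a}\ge2.$$

At each scale put $p=z^{-a}$, so that $t=5mz^a\le1/17$. Since $pt^{2\kappa}z^{-k}=(5m)^{2\kappa}$, (22) permits $W=C(1+nm^{2\kappa})$ at both scales.

Both links satisfy $\phi(u)-\phi(1/2)\asymp\beta u^q$ for $u\ge1$. If (6) held at both scales, we would have

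$$c\,W^{-q}\,mz^{a-q}\le\beta\le C\,mz^{a-q}\qquad(z\in\{z_1,z_2\}).$$

This forces $W^q\ge c(z_2/z_1)^{|a-q|}$, and hence $W\ge c\,m^{-D}$. It follows that

$$c\le m^D+nm^{2\kappa+D}\le\epsilon^D+\epsilon^{2\kappa+D},$$

which is false for small $\epsilon$. So every $\beta$ violates one of the four inequalities.

Place the four corresponding constructions of Appendix A.4 on disjoint prompts. Divide their probabilities by four and use a common $\theta$. This instance does not depend on $\beta$. Its comparator has $\mathcal C_{\alpha_\star}\le2$, and $\mathcal E(r_+,r_-)\le1/n$ still holds. For uniform $\theta$, a violated inequality contributes more than $m/4$ to the average regret.

It remains to check that the other constructions contribute nonnegative amounts. This is immediate for those with a known reward. In the others, $\phi$ is strictly increasing, so the maximizer is unique. It gives $y_h$ some mass $\mu_1$ where $\hat r$ ranks $y_h$ first, and some mass $\mu_0$ at the other prompt. If $w\in[1/4,3/4]$ is the error probability, the contribution is at least a positive multiple of

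$$16\big(w\mu_1+(1-w)\mu_0\big)-\big((1-w)\mu_1+w\mu_0\big)\ge0.$$

This proves (c). □

**The KL row of Table 1.** Suppose that $\beta\log z$ achieves a small $m$. At the same two scales, (6) gives $\beta\log2\le5\cdot2^am$ and $1/17\le\beta\log(2Wz_2)$. Hence $m(\log n+\log(1/m))\ge c$, and $m\ge c/\log n$ for $n\ge2$.

### A.6 Bradley–Terry calculations and proof of Corollary 5.2

Here $G(t)=\arcsin\tanh(t/2)$, and

$$G'(t)=\frac1{2\cosh(t/2)}\in\Big[\tfrac12e^{-|t|/2},\ e^{-|t|/2}\Big].$$

Thus $G$ is concave on $[0,\infty)$, we may take $\Lambda=2$, and $0.48(t\wedge1)\le G(t)\le t/2$. Also $G^2\le2.5$, and

$$\tfrac12te^{-R/2}\le\underline G(t)\le\int_{R-t}^Re^{-s/2}\,ds.\tag{24}$$

This verifies both regimes of Section 5.2.

For $t\le1$ these bounds give $I(z,t)\asymp t^2/\zeta$, where $\zeta=z(z\wedge e^R)$. This proves the bound $W_z=O(K^2)$ stated after Corollary 4.6. If $\zeta/\eta\le c/R$ for small $c$, then $\eta I(z,1)>R$, so no $t\ge1$ is feasible in (3). Equation (9) follows. For all $z$, each term of $I$ gives one of the bounds

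$$\tau_\eta(z)\le\big(4e^Rz\wedge5R^2z^2\big)/\eta.\tag{25}$$

**Part (a).** Insert (25) into (4), use $\mathbb E_\pi\bar\nu_\pi^{\alpha-1}\le2\,\mathcal C_\alpha(\pi)$, and optimize $\eta$.

**Part (b).** Take $\eta=1/\beta$. For $z\ge1$ we have $\beta z^2\le\phi(z)\le2\beta z^2$. Condition (A1) follows from $G(s)\le s/2$, and (25) gives (A2) with $W=5R$. As in Appendix A.5, $b_\phi\lesssim R\beta$. Apply (13), (25) and Lemma A.1(ii).

**Part (c).** The upper bound follows from (20) and (25). For the lower bound, set

$$z=(4Cn/d)^{1/4},\qquad p=\frac{C}{2z^2}=\frac14\sqrt{Cd/n}.$$

Let $Z=z$ with probability $p$, and $Z=2$ otherwise. Then $\mathbb EZ^2\le C/2+4\le C$, and $4\le z\le\sqrt{2n}\le e^{R/2}$.

By (24), $\underline G(R/2)^2\le4e^{-R/2}\le4/z$. Hence $pI(z,R/2)\le6.5\,p/z^2\le d/n$. By (11), $S\ge pR/2$. Theorem 4.4 then gives minimax regret at least $R\sqrt{Cd/n}/1024$. □
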